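\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\one}{\mathbf{1}}

\title{The Noise Amplification of Tuning-Free Decoders for Expander Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise level is unknown, a sparse signal has to be recovered by a decoder without tuning. For Gaussian matrices the $\ell_1$ quotient property makes equality constrained basis pursuit such a decoder. For expander matrices, Petersen, Bah and Jung proved that non-negative least absolute deviation (NNLAD) is robust, bounded the loss of non-negative least squares (NNLS) by a factor $\sqrt M$, and suggested that a quotient property holds. We determine the worst case noise amplification of basis pursuit and NNLS for random $M\times N$ matrices of left degree $D=N^{o(1)}$, where $M=N^{\alpha+o(1)}$ and $D\to\infty$. The quotient constant is asymptotic to $2D$ for $\alpha<1/2$. For all but countably many $\alpha>1/2$ it is asymptotic to $2D^L/H$, where $L$ and $H$ are the first two continued fraction digits of $1-\alpha$. At the optimal sampling rate, basis pursuit therefore loses a power of $\log N$. The quotient property does not protect NNLS. Its amplification is of order $D^2$ for $\alpha<1/2$ and equals $N^{o(1)}M/\sqrt N$ for $\alpha>1/2$. We also find the exponent for every $\ell_p$ residual with $1<p\le2$. Only $p=1$ has bounded amplification.
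\end{abstract}

\section{Introduction}
Most robust decoders in compressed sensing need an estimate of the noise level or of the signal. Two mechanisms are known to remove this need. The first is the $\ell_1$ quotient property \cite{Woj}: every noise vector is the image of a vector of small $\ell_1$-norm. The noise can then be regarded as part of the signal, and basis pursuit is robust although it fits the data exactly. The second is non-negativity. If the measurements determine the $\ell_1$-norm of a non-negative signal, it suffices to minimize a norm of the residual over the non-negative orthant \cite{KJ}.

Petersen, Bah and Jung \cite{PBJ} applied the second mechanism to the sparse binary matrices used in sketching and pooled testing. For lossless expanders the error of NNLAD on sparse signals is at most a constant times the $\ell_1$-norm of the noise. Their bound for NNLS is larger by a factor $\sqrt M$ if the noise sits on a single measurement. This comparison of two upper bounds is their theoretical reason to prefer the $\ell_1$ residual. In their experiments the error of NNLS stayed below that of basis pursuit, and they proposed a quotient property as the explanation \cite[Section~5.1]{PBJ}.

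This leaves two questions. Do random expanders have a quotient property, and with which constant? How much is really lost by using a decoder other than NNLAD?

\subsection{Our Contribution}
We answer both questions with matching upper and lower bounds.

Theorem~\ref{thm:Q} gives the quotient constant of a random left regular matrix, including the leading coefficient. It grows like an integer power of the degree. The exponent jumps when $\log M/\log N$ passes $\frac12,\frac23,\frac34,\dots$. Thus basis pursuit is robust for all real signals up to a polylogarithmic factor, and this factor is attained. A deterministic lower bound shows that the loss is polynomial for every good expander with bounded degrees.

Theorems~\ref{thm:upper} and~\ref{thm:lower} treat non-negative $\ell_p$ regression. For $1<p\le2$ there is a transition at $M\approx\sqrt N$. Below it the amplification is of order $D^2$. Above it the amplification is $(M^2/N)^{1-1/p}$ up to a factor $N^{o(1)}$. The factor $\sqrt M$ for NNLS is therefore too large by a power of $N$. Nevertheless, in the worst case NNLS is less robust than basis pursuit on both sides of the transition. The polynomial lower bound applies to every symmetric norm of the residual.

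\subsection{Relations to Other Works}
Quotient properties are known for Gaussian, sub-Gaussian and many heavy-tailed dense matrices \cite{LPRT,Woj,DPW,KKR}. Abdalla \cite{Abd} notes the lack of such estimates for the non-symmetric distributions that occur with sparse binary matrices. Brugiapaglia and Adcock \cite{BA} bound quotient constants through the smallest singular value. For our matrices this method gives the order $\sqrt{MD}$. For real signals and expanders, Petersen and Jung \cite{PJ} obtain bounded amplification from a penalized decoder with an $\ell_1$ residual. We know of no earlier determination of the quotient constant, or of the amplification of NNLS, for expander matrices.

The closest work in technique is by Guruswami, Manohar and Mosheiff \cite{GMM}. They find compressible vectors in the kernel of a sparse biregular matrix with $M$ proportional to $N$. To do so they push a residual outwards along a tree and remove the remainder with a singular value bound. Lemma~\ref{lem:spread} and Proposition~\ref{prop:finite}(b) build on this idea. Lemma~\ref{lem:local} is a localized form of the collision count in \cite{BGIKS}, and its iteration over scales is in the spirit of \cite{GLR}.

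\section{Preliminaries}
We write $[K]=\{1,\dots,K\}$, $\delta_m$ for a standard unit vector, $\one_W$ for an indicator vector and $\one$ for the all ones vector. The restriction of $v$ to $T$ is $v_T$, and $v=v_+-v_-$ is the splitting into positive and negative parts. The sum of the $\lfloor k\rfloor$ largest absolute entries of $v$ is $\mu_k(v)$, which equals $\norm v_1$ if $k$ exceeds the dimension. The set of $S$-sparse vectors is $\Sigma_S$, and $d_1(x,\Sigma_S)$ is the $\ell_1$-distance of $x$ to it.

Let $B\in\{0,1\}^{M\times N}$ have columns $b_n$ with exactly $D$ ones each. Following \cite{PBJ}, we call $A=D^{-1}B$ a $D$-LRBG, short for left regular bipartite graph. We identify a column with its set of rows and write $\Row(T)$ for the union of the columns in $T$. The largest row sum of $B$ is $\Delta$. The matrix $A$ is a $(k,D,\theta)$-lossless expander if $\#\Row(T)\ge(1-\theta)D\,\#T$ whenever $\#T\le k$. In a random $D$-LRBG the columns are independent uniform $D$-subsets of $[M]$.

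Given an observation $y=Ax+e$, we consider the decoders
\[
\text{(BP)}\quad\min_{Az=y}\norm z_1,
\qquad\qquad
\text{(NNLR)}\quad\min_{z\ge0}\norm{Az-y}.
\]
We write NNLR$_p$ if the norm is $\norm\cdot_p$. Thus NNLAD is NNLR$_1$ and NNLS is NNLR$_2$.

If $A$ is a $(2S,D,\frac18)$-lossless expander, then by \cite[Theorems~4.20 and~13.11]{FR}
\begin{equation}\label{eq:nsp}
\norm{x-z}_1\le3\bigl(\norm z_1-\norm x_1\bigr)+6\,d_1(x,\Sigma_S)+8\norm{A(x-z)}_1
\qquad\text{for all }x,z\in\R^N.
\end{equation}
The columns of $A$ sum to one. As observed in \cite{PBJ}, this turns \eqref{eq:nsp} into
\begin{equation}\label{eq:nn}
\norm{x-z}_1\le6\,d_1(x,\Sigma_S)+11\norm{A(x-z)}_1\qquad\text{for all }x,z\ge0.
\end{equation}

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables with values in $[0,a]$, then with probability at least $1-N^{-5}$
\begin{equation}\label{eq:bern}
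|X-\mathbb EX|\le C\bigl(\sqrt{a\,\mathbb EX\log N}+a\log N\bigr).
\end{equation}

Asymptotic statements refer to $N\to\infty$ in the regime
\begin{equation}\label{R}\tag{R}
A\text{ is a random $D$-LRBG},\qquad M=N^{\alpha+o(1)},\qquad D\to\infty,\qquad D=N^{o(1)}.
\end{equation}
Here $\alpha\in(0,1)$ is fixed and $\beta:=1-\alpha$. An event holds with high probability (w.h.p.) if its probability tends to one. Positive constants $c,C$ and implied constants may depend on fixed parameters such as $\alpha$, and may change from line to line.

\section{Main Results}
\begin{Definition}
The quotient norm of $e\in\R^M$ is $\norm e_A:=\inf\{\norm u_1:Au=e\}$. The quotient constant of $A$ is
\[
Q(A):=\sup_{e\ne0}\frac{\norm e_A}{\norm e_1}=\max_{m\in[M]}\norm{\delta_m}_A .
\]
The noise amplification $\Gamma_S$ of a decoder is the supremum of $\norm{x-x^\#}_1/\norm e_1$ over all non-negative $x\in\Sigma_S$, all $e\neq0$ and all minimizers $x^\#$ for the observation $Ax+e$.
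\end{Definition}

The first theorem covers flat noise on any prescribed number of measurements.

\begin{Theorem}[Quotient Constant]\label{thm:Q}
Assume \eqref{R}. Let $W\subset[M]$ be deterministic, with either $\#W=1$ and $\gamma:=0$, or $\#W=N^{\gamma+o(1)}$ for a fixed $\gamma\in(0,\alpha)$. Suppose that
\[
\frac{\alpha-\gamma}{\beta}=L-1+f\qquad\text{with an integer }L\ge1\text{ and }0<f<1 .
\]
If $\gamma=0$ and $L=1$, set $H:=1$. Otherwise suppose that $1/f$ is not an integer and set $H:=\lfloor1/f\rfloor$. Then w.h.p.
\[
\frac{\norm{\one_W}_A}{\norm{\one_W}_1}=\Bigl(\frac2H+O\Bigl(\frac1D\Bigr)\Bigr)D^L .
\]
In the case $\gamma=0$ the same formula holds for $Q(A)$.
\end{Theorem}
\begin{proof}
See Subsection~\ref{sec:Q}.
\end{proof}

For $\gamma=0$ we have $1/\beta=L+f$. So for $\alpha>\frac12$ the numbers $L$ and $H$ are the first two continued fraction digits of $\beta$. For example, $Q(A)$ is asymptotic to $2D$ for $\alpha<\frac12$, to $D^2$ for $\frac47<\alpha<\frac35$, and to $2D^2$ for $\frac35<\alpha<\frac23$.

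The proof explains each factor. Cancelling a residual with the columns that meet it multiplies its mass by about $D$ and its support by about $N/M$. After $L$ rounds the residual is flat. In the last round there are enough columns that meet the residual $H$ times, which saves a factor $H$. Removing the flat remainder doubles the cost.

The next bounds are less precise, but hold in fixed dimensions.

\begin{Proposition}\label{prop:finite}
\begin{itemize}
\item[(a)] Every $(2S,D,\theta)$-lossless expander with $D\ge3$ and $0<\theta\le\frac1{16}$ satisfies
\[
Q(A)\ge(D-2)(8\theta)^{-j},\qquad j=\Bigl\lfloor\frac{\log(DS)}{\log(D\Delta)}\Bigr\rfloor .
\]
\item[(b)] Let $2D\le M\le N$ and $\eta:=3\sqrt{M\log N/N}\le\frac12$. With probability at least $1-1/N$, a random $D$-LRBG satisfies
\[
Q(A)\le(11D)^t+2\eta^t\sqrt{MD}\qquad\text{for all integers }t\ge0 .
\]
\end{itemize}
\end{Proposition}
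\begin{proof}
See Subsection~\ref{sec:finite}.
\end{proof}

By (a), every family of such expanders with bounded degrees and $S$ proportional to $N$ has $Q(A)\ge N^c$ for large $N$. By (b) with a fixed $t>\alpha/\beta$, the regime \eqref{R} gives w.h.p.\ $Q(A)=D^{O(1)}$ for every $\alpha$, including the values excluded in Theorem~\ref{thm:Q}.

One might expect the quotient property to control NNLS as well. The usual argument replaces $x$ by $x+u$ with $Au=e$. This vector can have negative entries, and NNLS gives no guarantee for it. The relevant quantity turns out to be the overlap of rows,
\[
\chi(A):=\frac MD\max_{m\ne m'}\frac{(BB^T)_{m,m'}}{(BB^T)_{m,m}} .
\]

\begin{Theorem}[NNLR Recovery Guarantee]\label{thm:upper}
Let $A$ be a $(2S,D,\frac18)$-lossless expander without zero rows, and let $1\le p\le2$. For all $x\ge0$ and $e\in\R^M$, every minimizer $x^\#$ of NNLR$_p$ satisfies
\[
\norm{x-x^\#}_1\le6\,d_1(x,\Sigma_S)+11\bigl(1+3D^2\chi(A)^{1-1/p}\bigr)\norm e_1 .
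\]
\end{Theorem}
\begin{proof}
See Subsection~\ref{sec:upper}.
\end{proof}

A norm on $\R^M$ is symmetric if it is invariant under permutations and sign changes of the coordinates. For such a norm put $\lambda(k):=\norm{\one_{[k]}}/k$. For the $\ell_p$-norm this is $k^{1/p-1}$.

\begin{Theorem}[NNLR Lower Bounds]\label{thm:lower}
Assume \eqref{R}.
\begin{itemize}
\item[(a)] Fix $1<p\le2$. W.h.p.\ the following holds for every column $n$ and every row $m$ of that column. For $x=D\delta_n$ and $e=-\delta_m$, every minimizer of NNLR$_p$ satisfies
\[
x^\#_n=o(D)\qquad\text{and}\qquad\sum_{n'\ne n}x^\#_{n'}\ge cD^2 .
\]
\item[(b)] Let $\alpha>\frac12$ and $0<\gamma<\gamma_0$. Consider symmetric norms with $\lambda(\lceil N/M\rceil)/\lambda(M)\ge N^{\gamma_0-o(1)}$. W.h.p.\ there are a signal $x\ge0$ with at most $N^{\alpha-c}$ non-zero entries and a noise $e$ with exactly one non-zero entry, such that every minimizer of NNLR satisfies
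\[
\norm{x-x^\#}_1\ge N^\gamma\norm e_1 .
\]
\end{itemize}
\end{Theorem}
\begin{proof}
See Subsection~\ref{sec:lower}.
\end{proof}

\begin{Corollary}[Noise Amplification]\label{cor}
Assume \eqref{R}, $D\ge16\log N$ and $S=\lfloor M/(256D)\rfloor$. Fix $1<p\le2$. Then w.h.p.
\[
\Gamma_S(\mathrm{NNLAD})\le22,\qquad Q(A)\le\Gamma_S(\mathrm{BP})\le3Q(A)+8,
\]
\[
\Gamma_S(\mathrm{NNLR}_p)=
\begin{cases}
\Theta(D^2)&\text{if }\alpha<\frac12,\\
N^{(2\alpha-1)(1-1/p)+o(1)}&\text{if }\alpha\ge\frac12.
\end{cases}
\]
Moreover, BP satisfies $\norm{x-x^\#}_1\le6\,d_1(x,\Sigma_S)+(3Q(A)+8)\norm e_1$ for all $x\in\R^N$ and $e\in\R^M$.
\end{Corollary}
\begin{proof}
By Lemma~\ref{lem:graph} below, w.h.p.\ $A$ is a $(2S,D,\frac18)$-lossless expander without zero rows, and $\chi(A)\le4+N^{2\alpha-1+o(1)}$. The bound for NNLAD is \cite[Corollary~3.6]{PBJ}; it follows from \eqref{eq:nn} and $\norm{A(x-x^\#)}_1\le2\norm e_1$.

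A minimizer of BP has $\norm{x^\#}_1\le\norm x_1+Q(A)\norm e_1$ and $A(x^\#-x)=e$. So \eqref{eq:nsp} gives the upper bound. The lower bound follows by taking $x=0$.

The claim for NNLR$_p$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $\gamma_0=(2\alpha-1)(1-1/p)$ and $S=N^{\alpha+o(1)}$.
\end{proof}

\subsection*{On the Choice of the Decoder}
For $D$ of order $\log N$, Corollary~\ref{cor} is in the optimal regime $M=O(S\log(N/S))$. Table~\ref{tab} shows the resulting orders.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
&NNLAD&BP&NNLS\\\hline
$\alpha<\frac12$&$O(1)$&$\Theta(\log N)$&$\Theta(\log^2N)$\\
$\alpha>\frac12$&$O(1)$&$\Theta\bigl((\log N)^{\lfloor1/(1-\alpha)\rfloor}\bigr)$&$N^{o(1)}M/\sqrt N$
\end{tabular}
\caption{\label{tab}Worst case noise amplification. The column for BP omits the countably many $\alpha$ excluded in Theorem~\ref{thm:Q}.}
\end{table}

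These are asymptotic statements about uniform guarantees, and the signal in Theorem~\ref{thm:lower}(b) depends on the matrix. They do not contradict the experiments of \cite{PBJ}, which use random signals and $N=4M=1024$.

\section{Application for Viral Detection}
In the pooling model of \cite{PBJ}, $x_n$ is the viral load of specimen $n$, and each specimen is divided equally among $D$ pools. Suppose that only specimen $n$ is positive and that one of its pools wrongly reads zero. After scaling, this is the situation of Theorem~\ref{thm:lower}(a).

In the setting of Corollary~\ref{cor}, NNLS assigns the load $o(x_n)$ to the positive specimen and a total load of at least $cDx_n$ to the negative ones. This happens whichever specimen is positive and whichever of its pools fails. On the same data the total error of NNLAD is at most $22x_n/D$.

\section{Appendix}
\subsection{Expansion Estimates}
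\begin{Lemma}\label{lem:graph}
Assume \eqref{R}. The following statements hold w.h.p.
\begin{itemize}
\item[(a)] All row sums of $B$ lie between $ND/(2M)$ and $2ND/M$, and $\chi(A)\le4+CM^2\log N/(ND^2)$.
\item[(b)] For fixed $\varepsilon\in(0,\alpha)$, $A$ is an $(N^{\alpha-\varepsilon},D,\lceil4/\varepsilon\rceil/D)$-lossless expander.
\item[(c)] If $D\ge16\log N$, then $A$ is an $(M/(128D),D,\frac18)$-lossless expander.
\end{itemize}
\end{Lemma}
\begin{proof}
The row sums are binomial with mean $ND/M$. The off-diagonal entries of $BB^T$ are binomial with mean at most $ND^2/M^2$, so by \eqref{eq:bern} they are at most $2ND^2/M^2+C\log N$. Together with \eqref{eq:bern} for the row sums, this gives (a).

Draw the $kD$ entries of $k$ fixed columns one after another. Each falls on an occupied row with conditional probability at most $2kD/M$. So at least $s$ collisions occur with probability at most $(2\mathrm ek^2D^2/(Ms))^s$. This is at most $N^{-2k}$ for $s=\lceil4/\varepsilon\rceil k$ in case (b), and for $s=kD/8$ in case (c). A union bound over the at most $N^k$ sets and over $k$ finishes the proof.
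\end{proof}

\begin{Lemma}\label{lem:local}
Let $k\ge1$ be an integer and $A$ a $(2k,D,\theta)$-lossless expander. Then
\[
\mu_k(v)\le\norm{Av}_1+8\theta\,\mu_{kD\Delta}(v)\qquad\text{for all }v\in\R^N .
\]
\end{Lemma}
\begin{proof}
Let $T$ index the $k$ largest absolute entries of $v$. Let $U\supset T$ consist of the columns that meet $\Row(T)$, so that $\#U\le kD\Delta$. Order $U$ by decreasing $|v_n|$, with $T$ first. Let $c_n$ count the rows of column $n$ that lie in $\Row(T)$ and in an earlier column. The first column through a row of $\Row(T)$ belongs to $T$. The triangle inequality in each of these rows therefore gives
\[
\norm{Bv}_1\ge D\norm{v_T}_1-2\sum_{n\in U}c_n|v_n| .
\]
For $i\le k$, the first $i$ numbers $c_n$ sum to at most $\theta Di$ by expansion. If $G\subset U\setminus T$ has at most $k$ elements, expansion of $T\cup G$ gives $\sum_{n\in G}c_n\le2\theta Dk$. For $i>k$ the first $i$ numbers thus sum to at most $2\theta Dk\lceil i/k\rceil\le4\theta Di$. Summation by parts yields $\sum_{n\in U}c_n|v_n|\le4\theta D\norm{v_U}_1$. Dividing by $D$ proves the claim.
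\end{proof}

\subsection{Proof of the Bounds in Fixed Dimensions}\label{sec:finite}
\begin{proof}[Proof of Proposition~\ref{prop:finite}]
(a) If $Au=\delta_m$, then row $m$ shows that $\mu_\Delta(u)\ge D$. Apply Lemma~\ref{lem:local} with $k=\Delta(D\Delta)^i\le S$ for $i=0,\dots,j-1$. Since $8\theta\le\frac12$, we get $D\le2+(8\theta)^j\norm u_1$.

(b) The matrix $K=\mathbb E\,b_1b_1^T$ has the eigenvalue $D^2/M$ on $\one$ and the eigenvalue $\frac{D(M-D)}{M(M-1)}\ge\frac D{2M}$ on $\one^\perp$. Hence $\norm{K^{-1}}_{2\to2}\le2M/D$ and $\norm{K^{-1}}_{1\to1}\le5M/D$.

The columns of $Z=K^{-1/2}B$ are independent and isotropic. By symmetry each has squared Euclidean norm $M$. The matrix Chernoff inequality \cite{Tro} gives $\norm{I-ZZ^T/N}_{2\to2}\le\eta$ outside an event of probability $2M\exp(-\eta^2N/(3M))=2MN^{-3}$. The scalar Chernoff inequality gives $\Delta\le2ND/M$ outside an event of probability $M\exp(-ND/(3M))\le MN^{-12}$. Assume both bounds.

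Set $G=B^TK^{-1}/N$ and $E=I-BG$. Then $\norm G_{1\to1}\le10$, $\norm E_{1\to1}\le11D$ and $K^{-1/2}EK^{1/2}=I-ZZ^T/N$. We have
\[
\delta_m=BG\sum_{i<t}E^i\delta_m+E^t\delta_m .
\]
The vector $u=Z^T(ZZ^T)^{-1}K^{-1/2}E^t\delta_m$ satisfies $Bu=E^t\delta_m$ and
\[
\norm u_1\le\sqrt N\norm u_2\le\sqrt2\,\eta^t\norm{K^{-1/2}\delta_m}_2\le2\eta^t\sqrt{M/D}.
\]
Thus $\norm{\delta_m}_A\le10D\sum_{i<t}(11D)^i+2\eta^t\sqrt{MD}$, which gives the claim.
\end{proof}

\subsection{Proof of the Formula for the Quotient Constant}\label{sec:Q}
We assume \eqref{R}. A \emph{block} is a deterministic set of $N'\ge cN$ columns. Disjoint blocks are independent. The fixed data in the next two lemmas may therefore depend on other blocks.

\begin{Lemma}[Spreading]\label{lem:spread}
Fix $V\subset[M]$ with $\#V\le M/(2D)$ and a vector $g\ge0$ that vanishes on $V$. Let $\mathcal J$ consist of the columns of a block that avoid $V$, and let $\Lambda_m$ count those that contain row $m$. Set
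\[
u_n:=\sum_{m:\,g_m>0}B_{m,n}\frac{g_m}{\Lambda_m}\quad\text{for }n\in\mathcal J,\qquad u_n:=0\quad\text{otherwise}.
\]
With probability at least $1-N^{-2}$, this is well defined, $\norm u_1=\norm g_1$ and $Bu=g+g'$. Here $g'\ge0$ vanishes on $V$ and
\[
\norm{g'}_1=(D-1)\norm g_1,\qquad
\norm{g'}_\infty\le\frac{8D}M\norm g_1+\frac{CM\log N}N\norm g_\infty .
\]
\end{Lemma}
\begin{proof}
A column contains a given $m\notin V$ and avoids $V$ with probability at least $D/(2M)$. By \eqref{eq:bern} we may assume $\Lambda_m\ge N'D/(4M)$ for all $m\notin V$. The contribution of $g_m$ to $(Bu)_m$ is exactly $g_m$, so $g'\ge0$. Summing over all columns and all rows gives the two identities for the $\ell_1$-norms. Further,
\[
g'_{m'}\le\frac{4M}{N'D}\sum_{n\text{ in the block}}X_n,\qquad X_n:=B_{m',n}\sum_{m\ne m'}B_{m,n}g_m .
\]
The $X_n$ are independent, lie in $[0,D\norm g_\infty]$ and have mean at most $(D/M)^2\norm g_1$. By \eqref{eq:bern}, their sum is at most twice its mean plus $CD\norm g_\infty\log N$. A union bound over $m'$ finishes the proof.
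\end{proof}

Starting from $g^0$ and applying the lemma to a bounded number of disjoint blocks, we obtain non-negative vectors $u^j,g^j$ with
\begin{equation}\label{eq:iter}
\begin{gathered}
Bu^j=g^{j-1}+g^j,\qquad\norm{u^j}_1=\norm{g^{j-1}}_1,\qquad\norm{g^j}_1=(D-1)^j\norm{g^0}_1,\\
\norm{g^j}_\infty\le N^{o(1)}\bigl(N^{-\alpha}\norm{g^0}_1+N^{-j\beta}\norm{g^0}_\infty\bigr).
\end{gathered}
\end{equation}

\begin{Lemma}[Last Round]\label{lem:last}
Fix an integer $H\ge1$ and $\varepsilon>0$. Let $\pi$ be a fixed probability vector on $[M]$ with $(M\norm\pi_\infty)^H\le N^{\beta-\varepsilon}$. If $H\ge2$, assume also $\norm\pi_\infty\le N^{-\varepsilon}$. With probability at least $1-N^{-2}$ there is a vector $u$ supported on a given block with
\[
\norm u_1\le\frac2H+N^{-c}\qquad\text{and}\qquad\norm{Bu-\pi}_1\le N^{-c}.
\]
\end{Lemma}
\begin{proof}
Draw $H$ rows independently from $\pi$. They fail to be distinct with probability $\zeta\le\binom H2\norm\pi_\infty$, which is $O(N^{-\varepsilon})$. Condition on their being distinct and call the resulting set $I$. The vector $q=\mathbb E\one_I$ satisfies $\norm{q-H\pi}_1\le2H\zeta$.

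Extend $I$ uniformly at random to a $D$-set. Let $\psi$ be the density of this set with respect to the uniform distribution on $D$-sets. Then
\[
\psi(b)=\mathbb P(I\subset b)\,\frac{M(M-1)\cdots(M-H+1)}{D(D-1)\cdots(D-H+1)}\le2(M\norm\pi_\infty)^H\le2N^{\beta-\varepsilon}.
\]
Its mean indicator vector is $a:=\mathbb E[\psi(b_1)b_1]=q+\frac{D-H}{M-H}(\one-q)$. Therefore
\[
\Bigl\|a-H\pi-\frac{D-H}M\one\Bigr\|_1\le2H\zeta+O(D/M)\le N^{-c}.
\]

Put $\tau=2N^{\beta-\varepsilon}\log N/N'$, so that $M\tau=N^{-\varepsilon+o(1)}$. Apply \eqref{eq:bern} in each row, and then the Cauchy--Schwarz inequality with $\norm a_1=D$. With sums running over the block, this gives
\[
\Bigl\|\frac1{N'}\sum_n\psi(b_n)b_n-a\Bigr\|_1\le C\bigl(\sqrt{DM\tau}+M\tau\bigr)\le N^{-c}.
\]
Summing the coordinates shows that $\frac1{N'}\sum_n\psi(b_n)\le1+N^{-c}$. The same estimate for the constant density shows that $\frac1{N'}\sum_nb_n$ is within $N^{-c}$ of $\frac DM\one$ in $\ell_1$. Hence $u_n=(\psi(b_n)-1+H/D)/(HN')$ has the required properties.
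\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Set $g^0=\one_W/\#W$. We will repeatedly use $\gamma+(L-1)\beta=\alpha-f\beta$.

\emph{Upper bound.} Take $L$ disjoint blocks and apply \eqref{eq:iter} with $V=\emptyset$ to the first $L-1$. The probability vector $\pi=(D-1)^{1-L}g^{L-1}$ satisfies $\norm\pi_\infty\le N^{f\beta-\alpha+o(1)}$. The exponent is negative unless $\gamma=0$ and $L=1$, in which case $H=1$. Since $Hf<1$, Lemma~\ref{lem:last} applies to the last block and gives a vector $u^*$. Put
\[
u=\sum_{j=1}^{L-1}(-1)^{j-1}u^j+(-1)^{L-1}(D-1)^{L-1}u^* .
\]
Then $\norm u_1\le(2/H+O(1/D))D^{L-1}$ and $\norm{Bu-g^0}_1\le N^{-c}$. By Proposition~\ref{prop:finite}(b) we have $Q(A)=N^{o(1)}$ w.h.p. Thus
\[
\norm{g^0}_A\le D\norm u_1+Q(A)N^{-c}\le\bigl(2/H+O(1/D)\bigr)D^L .
\]
The construction of $u$ fails with probability at most $LN^{-2}$. So w.h.p.\ it succeeds for all singletons $W$ at once, which gives the upper bound for $Q(A)$.

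\emph{Lower bound.} Let $Bu=g^0$. We must show that $\norm u_1\ge(2/H-O(1/D))D^{L-1}$, and may assume $\norm u_1\le3D^{L-1}$. Note that $\norm{Au}_1=1/D$ and $\sum_nu_n=1/D$.

We first bound the mass of $u$ on small sets. By Lemma~\ref{lem:graph} we have $D\Delta=N^{\beta+o(1)}$, and for fixed $\varepsilon>0$ Lemma~\ref{lem:local} applies with $\theta=O(1/D)$ to all $k\le N^{\alpha-\varepsilon}$. Apply it $L-j$ times, starting from $k=\lfloor N^{\gamma+j\beta}\rfloor$. The largest size used is $N^{\alpha-f\beta+o(1)}$. This gives the first of the bounds
\begin{equation}\label{eq:small}
\mu_{N^{\gamma+j\beta}}(u)=O(D^{j-1})\quad(0\le j\le L-2),\qquad
\mu_{N^{\alpha-\varepsilon}}(u)=O(D^{L-2}).
\end{equation}
The second follows from a single application.

Next we explore the graph from $W_0=W$. Let $U_{j+1}$ consist of the columns outside $U_1\cup\dots\cup U_j$ that meet $W_j$, and put $W_{j+1}=\Row(U_{j+1})\setminus W_j$. The sets $W_j$ are disjoint. A column $n\in U_{j+1}$ has some number $c_n\ge1$ of rows in $W_j$, and its other $D-c_n$ rows lie in $W_{j+1}$. The bound on $\Delta$ gives $\#W_j\le N^{\gamma+j\beta+o(1)}$.

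Let $0\le j\le L-1$ and condition on an exploration up to $W_j$ that obeys these size bounds. The remaining columns are independent uniform $D$-subsets of $[M]\setminus(W_0\cup\dots\cup W_{j-1})$. For fixed $i$, the expected number of them with at least $i$ rows in $W_j$ is at most
\[
N\Bigl(\frac{2D\,\#W_j}M\Bigr)^i\le N^{1-i(L-1-j+f)\beta+o(1)}.
\]
By Markov's inequality, the following statements hold w.h.p.
\begin{itemize}
\item[(i)] The numbers $c_n$ on $U_1\cup\dots\cup U_L$ are bounded by a constant. Here we take $i>1/(f\beta)$.
\item[(ii)] For $j\le L-2$, at most $N^{\gamma+j\beta}$ columns of $U_{j+1}$ have $c_n\ge2$. Indeed, the exponent for $i=2$ equals $\gamma+j\beta-(L-2-j+f)\beta$.
\item[(iii)] For some $\varepsilon>0$, at most $N^{\alpha-\varepsilon}$ columns of $U_L$ have $c_n>H$. If $\gamma=0$ and $L=1$ there are none. Otherwise we use $i=H+1$ and $(H+1)f>1$.
\end{itemize}

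Put $s_j=\sum_{n\in U_j}c_nu_n$. Summing the equations $Bu=g^0$ over $W_0$ gives $s_1=1$. Summing them over $W_j$ for $1\le j\le L-1$ gives
\[
s_{j+1}=s_j-D\sum_{n\in U_j}u_n .
\]
By (i), (ii) and \eqref{eq:small}, the last sum equals $s_j+O(D^{j-2})$. Hence $s_{j+1}=-(D-1)s_j+O(D^{j-1})$, and so $|s_L|=D^{L-1}+O(D^{L-2})$.

Define $c'_n=\min\{c_n,H\}$ on $U_L$ and $c'_n=0$ elsewhere. By (i), (iii) and \eqref{eq:small} we have $\sum_nc'_nu_n=s_L+O(D^{L-2})$. Since $\sum_nu_n=1/D$, we conclude that
\[
\frac H2\norm u_1\ge\Bigl|\sum_n\Bigl(c'_n-\frac H2\Bigr)u_n\Bigr|\ge D^{L-1}-O(D^{L-2}).\qedhere
\]
\end{proof}

\subsection{Proof of the NNLR Recovery Guarantee}\label{sec:upper}
No non-negative vector can fit a negative observation. We therefore measure the residual against $y_+$.

\begin{Lemma}\label{lem:res}
Let $A$ be a $D$-LRBG without zero rows, $1\le p\le2$, $x\ge0$ and $y=Ax+e$. Every minimizer of NNLR$_p$ satisfies
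\[
\norm{Ax^\#-y_+}_p\le3D^2\bigl(\chi(A)/M\bigr)^{1-1/p}\norm e_1 .
\]
\end{Lemma}
\begin{proof}
The case $e=0$ is clear, so let $\norm e_1=1$. We construct a feasible point in two steps.

First we lower $x$. For each row $m$ choose a vector $0\le d^m\le x$, supported on the columns through $m$, with $\norm{d^m}_1=D\min\{(e_-)_m,(Ax)_m\}$. Put $x'=x-\max_md^m$, where the maximum is entrywise. Then $x'\ge0$, $Ax'\le y_+$ and $\norm{x-x'}_1\le D\norm{e_-}_1$. Since $y_+\le Ax+e_+$, the vector $g=y_+-Ax'\ge0$ has $\norm g_1\le\norm{e_+}_1+D\norm{e_-}_1\le D$.

Then we fill the gap $g$. Let $u_n=D\sum_mB_{m,n}g_m/(BB^T)_{m,m}$. We have $Au=g+z$ with
\[
z\ge0,\qquad\norm z_1=(D-1)\norm g_1\le D^2,\qquad\norm z_\infty\le\frac{\chi(A)D}M\norm g_1\le\frac{\chi(A)D^2}M .
\]
The point $x'+u$ is feasible, and $A(x'+u)-y=y_-+z$.

Put $r=Ax^\#-y_+$, so that $Ax^\#-y=r+y_-$. On the support of $y_-$ we have $r\ge0$. Together with the minimality of $x^\#$, this gives
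\[
\norm r_p^p+\norm{y_-}_p^p\le\norm{r+y_-}_p^p\le\norm{y_-+z}_p^p .
\]
For $a,b\ge0$ and $1\le p\le2$ we have $(a+b)^p-a^p\le pa^{p-1}b+b^p$. By H\"older's inequality with weights $z$, and since $\norm{y_-}_1\le1$,
\[
\norm r_p^p\le p\,\langle y_-,z\rangle^{p-1}\norm z_1^{2-p}+\norm z_\infty^{p-1}\norm z_1\le3D^2\norm z_\infty^{p-1}\le3D^{2p}\bigl(\chi(A)/M\bigr)^{p-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $Ax\ge0$, we have $\norm{Ax-y_+}_1\le\norm e_1$. Lemma~\ref{lem:res} and $\norm\cdot_1\le M^{1-1/p}\norm\cdot_p$ give $\norm{A(x-x^\#)}_1\le(1+3D^2\chi(A)^{1-1/p})\norm e_1$. Now apply \eqref{eq:nn}.
\end{proof}

\subsection{Proof of the NNLR Lower Bounds}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Here $y=b_n-\delta_m\ge0$. By Lemma~\ref{lem:graph}(a) we have $\chi(A)/M\le N^{-c}$, so Lemma~\ref{lem:res} gives $\norm{Ax^\#-y}_\infty=o(1)$. Row $m$ shows that $x^\#_n=o(D)$. Summing over the other $D-1$ rows of column $n$ yields
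\[
\sum_{n'\ne n}\langle b_n,b_{n'}\rangle x^\#_{n'}\ge(1-o(1))D(D-1).
\]
By Lemma~\ref{lem:graph}(b) for pairs of columns, all $\langle b_n,b_{n'}\rangle$ with $n'\neq n$ are bounded by a constant.
\end{proof}

For part (b) we choose the support of the signal so that the decoder can flatten the residual, but only by first moving it through a tree that multiplies its mass.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Since $\gamma$ may be increased slightly, it suffices to prove the bound $N^\gamma/2$ when $(\alpha-\gamma)/\beta$ is not an integer. Put $k_0=\lceil N/M\rceil$. Symmetric norms are monotone, so $\lambda(k_0)/\lambda(M)\le M/k_0$ and hence $\gamma<\gamma_0\le\alpha-\beta$. Set
\[
J=\Bigl\lceil\frac{\alpha-\gamma}\beta\Bigr\rceil,\qquad t=\Bigl\lceil\frac{\gamma\log N}{\log(D-1)}\Bigr\rceil .
\]
Then $\gamma+(J-1)\beta<\alpha<\gamma+J\beta$ and $N^\gamma\le(D-1)^t=N^{\gamma+o(1)}$. Take disjoint blocks numbered $0,\dots,J$.

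\emph{Step 1: a tree.} Start from row $1$ at depth $0$, and process the rows of depth less than $t$ in breadth first order. For each of them select the first column of block $0$ that contains this row and no other row used so far. The other $D-1$ rows of that column become its children.

This succeeds w.h.p. When a row is processed, reveal all columns of block $0$ through it. The unrevealed columns remain independent uniform $D$-subsets of the unprocessed rows. At most $N^{\gamma+o(1)}$ rows are ever used. So each unrevealed column is suitable for the next row with probability at least $D/(2M)$. Unless the degree bound of Lemma~\ref{lem:graph}(a) fails, at most $N^{\gamma+\beta+o(1)}=o(N)$ columns are ever revealed. While half of the block is unrevealed, a step fails with probability at most $\exp(-cND/M)$. A union bound over the steps proves the claim.

Let $V$ consist of the rows of depth less than $t$, and let $g^0$ be the indicator vector of the rows of depth $t$. Give the column selected for a row of depth $j$ the coefficient $(-1)^j$. The resulting vector $u^0$ satisfies $Bu^0=\delta_1+(-1)^{t-1}g^0$.

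\emph{Step 2: the signal.} Apply \eqref{eq:iter} with this $V$ to the blocks $1,\dots,J$. Then $\norm{g^J}_\infty\le N^{\gamma-\alpha+o(1)}$. With $\sigma=(-1)^{t-1+J}$, put
\[
v^\circ=\sigma\Bigl(u^0+\sum_{j=1}^J(-1)^{t-1+j}u^j\Bigr),\qquad\text{so that}\qquad Bv^\circ=\sigma\delta_1+g^J .
\]
Let $T$ be the union of the supports of $u^0,\dots,u^{J-1}$. Each round enlarges the supports by a factor of at most $D\Delta$. Thus $\#T\le N^{\gamma+(J-1)\beta+o(1)}\le N^{\alpha-c}$. The coefficient of $u^J$ in $v^\circ$ is $+1$, so $v^\circ\ge0$ outside $T$. We take
\[
x=(v^\circ)_-,\qquad e=\sigma\delta_1/D .
\]
Then $x$ is supported on $T$, and $x+v^\circ$ is feasible.

\emph{Step 3: w.h.p.\ every column outside $T$ has a row outside $\Row(T)$.} Let $T^{(n)}$ be the set obtained by constructing $u^0,\dots,u^{J-1}$ without column $n$, and let it be empty if that construction fails. It is independent of $b_n$. If $n\notin T$, deleting column $n$ changes none of these vectors, so $T=T^{(n)}$. The probability that $\#T^{(n)}\le N^{\alpha-c}$ and $b_n\subset\Row(T^{(n)})$ is at most $(DN^{\alpha-c}/M)^D\le N^{-2}$. A union bound over $n$ proves the claim.

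\emph{Step 4: the columns outside $T$ contribute little to each row.} Let $x^\#$ be any minimizer. Put $v=x^\#-x$ and $r=D(Ax^\#-y)=Bv-\sigma\delta_1$. Comparison with $x+v^\circ$ gives
\[
\norm r\le\norm{g^J}\le M\lambda(M)\norm{g^J}_\infty\le N^{\gamma+o(1)}\lambda(M).
\]
Restricting $|r|$ to its $k_0$ largest entries and averaging over their permutations shows that $\lambda(k_0)\mu_{k_0}(r)\le\norm r$. Since $\Delta\le2Dk_0$, we obtain
\[
\eta:=\mu_\Delta(r)\le2D\mu_{k_0}(r)\le N^{\gamma-\gamma_0+o(1)} .
\]
Outside $T$ we have $v\ge0$, and outside $\Row(T)$ we have $r=Bv_{T^c}$. Fix any row $m$. For each of the at most $\Delta$ columns of $T^c$ through $m$, choose one of its rows outside $\Row(T)$. Summing $r$ over the distinct chosen rows gives $0\le(Bv_{T^c})_m\le\eta$. Hence
\[
\norm{Bv_T-\sigma\delta_1}_\infty\le2\eta .
\]

\emph{Step 5: the tree forces a large error.} Let $w\in\R^M$ have the value $(-1/(D-1))^j$ on the rows of depth $j<t$, and vanish outside $V$. Then $w_1=1$ and $\norm w_1=t\le\log N$. By Step 4,
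\[
|\langle w,Bv_T\rangle|\ge1-2t\eta\ge\tfrac12 .
\]
The columns of $T$ outside the tree avoid $V$, so they are orthogonal to $w$. So are the tree columns selected for rows of depth less than $t-1$. The remaining tree columns have $|\langle w,b_n\rangle|=(D-1)^{1-t}$. It follows that $\norm v_1\ge(D-1)^{t-1}/2$. Since $\norm e_1=1/D$, we get $\norm{x-x^\#}_1\ge\frac12N^\gamma\norm e_1$.
\end{proof}

\end{document}
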